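# Which Biases Can Efficient Z-Estimators Have in Regular Parametric Models?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the bias of the maximum likelihood estimator (MLE) can be removed, with no loss of asymptotic efficiency, by estimating equations whose summands still have mean exactly zero. The data are $n$ i.i.d. observations from a smooth model with $p$ parameters. For $p=1$ and a nonlattice score the answer is no: every efficient equation with bounded fourth moments and a single sign change has the same local averages of bias as the MLE, up to $o(1/n)$. For $2\le p=o(n)$, under stability conditions on the initial equations, a rapidly rotating mean-zero term shifts the bias by any prescribed smooth vector field of size and Lipschitz constant $O(p/n)$. The error is $O((p/n)^{3/2})$, and the normalized sandwich variance changes by $O(\sqrt{p/n})$. We use this to remove the first-order bias in nonlinear normal mean models, and in logistic regression with standard normal covariates for $p\le n^{2/3}$. For the first-order bias formula, under bounds on the moments and on the expected Jacobian, we find the order of the price of removal and show that efficient M-estimators cannot achieve it in any dimension.

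**AMS 2000 subject classifications:** Primary 62F10, 62F12; secondary 62J12.

**Keywords and phrases:** Bias reduction; Efficiency; Growing dimension; M-estimators; Unbiased estimating functions.

## 1. Introduction

Let $z_1,\dots,z_n$ be i.i.d. with density $f(z;\beta)$, where $\beta$ ranges over a bounded open convex set $\mathbb B\subset\mathbb R^p$. A Z-estimator $\hat\beta$ solves the general estimating equations

$$\Psi_n(\beta)=\frac1n\sum_{i=1}^n\psi_{ni}(z_i;\beta)=0,\qquad\text{where }\ \mathbb E_\beta\,\psi_{ni}(z_i;\beta)=0\ \text{ for all } i,\beta. \tag{1.1}$$

If (1.1) does not have exactly one root in $\mathbb B$, we set $\hat\beta$ equal to a fixed point of $\mathbb B$. This is a version of the s-space convention of Peng [13], and it ensures that $\mathrm{Bias}_\beta(\hat\beta)=\mathbb E_\beta\hat\beta-\beta$ exists. In the form of Peng's equation (2.2), the *first-order bias* is

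$$b=H^{-1}\Big\{\mathbb E\big(\dot\Psi_nH^{-1}\Psi_n\big)-\tfrac12\mathrm{Tr}(G\Sigma)\Big\}. \tag{1.2}$$

Here $H=\mathbb E\dot\Psi_n$, $G=\mathbb E\ddot\Psi_n$, and $\Sigma=H^{-1}\mathrm{Var}(\Psi_n)H^{-\top}$ is the sandwich variance. The trace is taken for each component of $G$. Expectations and derivatives are evaluated at the same $\beta$, so $b$ is a vector field on $\mathbb B$. In the model $\mathcal N(1/\beta,1)$, for example, the score equation has $b=\beta^3/n$.

A model admits many equations of the form (1.1), and this suggests reading (1.2) backwards. *Which vector fields are the biases of efficient Z-estimators? Is zero among them?*

Bias reduction has a long history. Cox and Snell (1968)[3] and Cordeiro and McCullagh (1991)[2] computed $b$ for the MLE, and Efron (1975)[5] studied subtracting an estimate of it. Firth (1993)[7] corrected the score instead, and Kosmidis and Lunardon (2024)[9] extended such adjustments to general estimating functions. Lin *et al.* (2024)[10] justified the jackknife for Z-estimators when $p^{3/2}\ll n$, up to logarithms. These corrections all leave the class (1.1), since they either alter the root or add a term of nonzero mean to the equation. Within (1.1), exact optimality forces the score equation (Godambe (1960)[8]). To our knowledge, it has not been asked whether asymptotic efficiency forces its bias. The answer depends on the dimension.

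- For $p=1$ it does, in the sense of local averages. This needs a nonlattice score, bounded fourth moments and a single sign change, but no smoothness of the $\psi_{ni}$ (Theorem 2.1).
- For $2\le p=o(n)$ it does not. Under stability conditions, the bias can be shifted by any smooth field of size and Lipschitz constant $O(p/n)$ (Theorem 2.2).
- For fixed $p\ge2$ and a sufficiently rich sample space, a single estimating function free of $n$ and $i$ has any prescribed smooth first-order bias, with arbitrarily small loss of efficiency (Theorem 2.3).
- Under bounds on the moments and on $H$, this freedom requires a Jacobian that is unusually variable and not symmetric. In particular, M-estimators do not have it (Theorem 2.4).

Theorems 2.1 and 2.2 concern true expectations, while Theorems 2.3 and 2.4 concern formula (1.2). The results describe the class (1.1), and we do not propose the constructions as practical competitors to Firth's method.

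The mechanism is visible for $p=2$. Let $W_1,W_2$ be uncorrelated contrasts of the data, each of variance $\tau$. Add to equations with $H=-I$ the term

$$U(\beta)=\frac{\epsilon}{\sqrt n}\big(W_1\cos\vartheta+W_2\sin\vartheta,\ W_1\sin\vartheta-W_2\cos\vartheta\big)^\top,\qquad\vartheta=\sqrt n\,\beta_1 .$$

The root moves by about $U+\dot UU$, whose mean is $(0,\ \tau\epsilon^2n^{-1/2})^\top$. With $\epsilon\asymp n^{-1/4}$ this is of order $1/n$, and the added variance is $o(1/n)$. For $p=1$, by contrast, $\dot UU=(U^2)'/2$ is a derivative and averages out.

Several ideas are borrowed. Rotations of small amplitude and high frequency are the device of Nash (1954)[11], and the mean displacement above is an analogue of Stokes drift. Correlation between estimating functions and their Jacobian is a known source of bias; see Newey and Smith (2004)[12]. Theorem 2.1 is in the spirit of the principle of Pfanzagl (1979)[14] that first-order efficiency implies second-order efficiency. Dimitriadis, Fissler and Ziegel (2020)[4] found a gap between the *variances* of M- and Z-estimators in semiparametric models for vector-valued functionals. The gap found here is in the bias, in models where both classes are efficient.

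Section 2 states the main results, and Sections 3 and 4 apply them to two models. The assumptions are listed in Section 5, and the proofs are in Section 6.

## 2. The Attainable Biases

In this section, we treat scalar parameters, vector parameters, and then the price of removing the bias.

Write $s$ for the score of one observation, $\mathcal I$ for its information, $s_2=\ddot f/f$, and $b_{\rm ML}$ for the value of (1.2) for the score equation. Let $\|\cdot\|$ be the Euclidean or operator norm, and put

$$|X|_r=(\mathbb E\|X\|^r)^{1/r},\qquad \rho=\sqrt{p/n}.$$

In Theorems 2.2 and 2.4 and Corollary 2.1, the constants $c,C>0$ depend only on the constant $K$ of Section 5.

**Scalar parameters.** For $p=1$ one has $b_{\rm ML}=-\mathbb E(s\,s_2)/(2n\mathcal I^2)$.

**Theorem 2.1.** *Let $p=1$. Assume (A1) (a smooth model with nonlattice score) and (A2) (bounded fourth moments and a single sign change). Suppose that $\Psi_n$, scaled as in (A2), is efficient: $n\mathrm{Var}_\beta\Psi_n(\beta)\to1/\mathcal I(\beta)$ for almost every $\beta$. Then, for every $C^1$ function $w$ with compact support in $\mathbb B$,*

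$$\int w(\beta)\,\mathrm{Bias}_\beta(\hat\beta)\,d\beta=\int w(\beta)\,b_{\rm ML}(\beta)\,d\beta+o(1/n). \tag{2.1}$$

*Hence the bias can be $o(1/n)$ uniformly on an interval only if $b_{\rm ML}=0$ almost everywhere on that interval.*

**Vector parameters.** Let $2\le p\le n/4$, and start from equations (1.1) with all $\psi_{ni}$ equal to one function $\psi$. Let the desired shift be a smooth field $g:\mathbb B\to\mathbb R^p$ whose norm and Lipschitz constant are at most $\gamma>0$. Choose a statistic $h(z)\in[0,1]$ and put $\tau(\beta)=2\mathrm{Var}_\beta h$. For $k\le2p$ and $j\le p$, let

$$W_k=h(z_{2k-1})-h(z_{2k}),\qquad
\begin{aligned}\xi_j(\beta)&=W_{2j-1}\cos(\sqrt n\beta_j)+W_{2j}\sin(\sqrt n\beta_j),\\ \zeta_j(\beta)&=W_{2j-1}\sin(\sqrt n\beta_j)-W_{2j}\cos(\sqrt n\beta_j).\end{aligned}$$

Put $\epsilon=\sqrt{\gamma/\rho}$, $T=p^{-1/2}\sum_j\zeta_j$ and $a=pg/\{(p-1)\gamma\tau\}$. Define

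$$\Psi_n^*(\beta)=\Psi_n(\beta)-H(\beta)U(\beta),\qquad U(\beta)=\frac{\epsilon}{\sqrt n}\big\{\xi(\beta)+a(\beta)T(\beta)\big\}. \tag{2.2}$$

A star marks quantities belonging to $\Psi_n^*$. The construction does not involve the true value $\beta_0$.

**Theorem 2.2.** *Let $2\le p\le n/4$ and $\epsilon\le c$. Assume (A0) and the stability conditions (B1)–(B4).*

*(i) $\Psi_n^*$ is of the form (1.1), with $H^*=H$ and $G^*=G$. On $\mathbb B$,*

$$0\preceq\Sigma^*-\Sigma\preceq C\epsilon^2n^{-1}I,\qquad\|b^*-b-g\|\le C\gamma\rho .$$

*(ii) Under $\beta_0$, $\Psi_n^*$ has exactly one root in $\mathbb B$ with probability at least $1-Kn^{-3}$. Moreover $\hat\beta^*-\hat\beta=g(\beta_0)+M+R$, where*

$$\mathbb EM=0,\qquad\mathrm{Var}(M)\preceq C\epsilon^2n^{-1}I,\qquad|R|_2\le C(\gamma^2/\rho+\rho^3).$$

Taking $g=-b$ and $\gamma=K\rho^2$ gives the following.

**Corollary 2.1.** *Assume (A0), (B1)–(B4) and $2\le p\le cn$. Suppose that the norm and Lipschitz constant of $b$ are at most $K\rho^2$, and that $\|\mathrm{Bias}_{\beta_0}(\hat\beta)-b(\beta_0)\|\le K\rho^3$. Then, with $g=-b$,*

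$$\|\mathrm{Bias}_{\beta_0}(\hat\beta^*)\|\le C(p/n)^{3/2},\qquad n\|\Sigma^*-\Sigma\|\le C\sqrt{p/n}. \tag{2.3}$$

*For every unit vector $v$, the standard deviations of $v^\top\hat\beta^*$ and $v^\top\hat\beta$ differ by at most $C(\sqrt{\rho/n}+\rho^3)$. This is $o(n^{-1/2})$ if $p=o(n^{2/3})$.*

**Remark 2.1.** For fixed $p$, the corollary changes $4p$ summands, each by $O(n^{1/4})$. It therefore preserves bounded average fourth moments, as well as uniqueness of the root. These are the analogues of (A2), so the contrast with Theorem 2.1 comes from the dimension.

**A single estimating function.** Equations (2.2) depend on $n$ and on the order of the observations. Both features can be avoided if an arbitrarily small fixed loss is accepted.

**Theorem 2.3.** *Fix $p\ge2$ and assume (D) (there are $3p$ mean-zero functions orthogonal to the score). Let $g$ be a smooth vector field on a neighborhood of the closure of $\mathbb B$. For every sufficiently small $\epsilon>0$ there is a smooth mean-zero estimating function $\psi(z;\beta)$, free of $n$ and $i$, such that on $\mathbb B$, exactly,*

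$$H=-I,\qquad n\Sigma=\mathcal I^{-1}+2\epsilon^2I,\qquad nb=g.$$

**The price, and M-estimators.** Measure the variability of the Jacobian by $\kappa(\beta)=|\dot\Psi_n(\beta)-H(\beta)|_2$.

**Theorem 2.4.** *Assume (A0), the bounds (B1) on $H$, and the moment bounds (C1). Suppose that $\|n\Sigma-\mathcal I^{-1}\|\le\delta$ on $\mathbb B$, where $0<\delta\le1$.*

*(i) At every point of $\mathbb B$,*

$$\|b-b_{\rm ML}\|\le C\sqrt\delta\,\rho\,(\kappa+\rho). \tag{2.4}$$

*(ii) Suppose also that (C2) holds and that each $\psi_{ni}$ is a gradient in $\beta$. Then, however large $\kappa$ is, every closed ball of radius $\sqrt\delta$ in $\mathbb B$ contains a point at which $\|b-b_{\rm ML}\|\le C\sqrt\delta\,p/n$.*

**Remark 2.2.** Suppose that $\|b_{\rm ML}\|\asymp p/n$ on a fixed ball, as in Sections 3 and 4, and that $\delta\to0$. By (2.4), halving the first-order bias requires $\sqrt\delta\,\kappa\gtrsim\rho$. This is impossible for a Jacobian with the usual variability $\kappa=O(\rho)$, and for bounded $\kappa$ it forces $p=o(n)$. Corollary 2.1, applied to the MLE, has $\sqrt\delta\,\kappa=O(\rho)$ by (6.4) below, so (2.4) is sharp in order. By (ii), under (B1), (C1) and (C2), no efficient M-estimator can halve the first-order bias throughout the ball.

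## 3. Biases in Logistic Regression

In this section, we verify the assumptions in a generalized linear model. Let $z=(x,y)$ with $x\sim\mathcal N(0,I_p)$ and $\mathbb P(y=1\mid x)=\mu(x^\top\beta)$, where $\mu(t)=1/(1+e^{-t})$. Fix $r>1$ and let $\mathbb B=\{\|\beta\|<r+1\}$. Take $\psi=x\{y-\mu(x^\top\beta)\}$ and $h(z)=y$. Constants in this section depend only on $r$. Formula (1.2) gives

$$b_{\rm ML}=-\frac1{2n}\,\mathcal I^{-1}\,\mathbb E\big\{\mu''(x^\top\beta)\,(x^\top\mathcal I^{-1}x)\,x\big\},\qquad\mathcal I=\mathbb E\{\mu'(x^\top\beta)xx^\top\}. \tag{3.1}$$

**Theorem 3.1.** *Let $2\le p\le n^{2/3}$ and $n\ge n_0(r)$. The conclusions of Corollary 2.1 hold uniformly for $\|\beta_0\|\le r$. The MLE $\hat\beta$ has bias $b_{\rm ML}(\beta_0)+O(\rho^3)$, and $\|b_{\rm ML}(\beta_0)\|\asymp p/n$ for $1/r\le\|\beta_0\|\le r$.*

Thus, for such $\beta_0$ and $n^{1/2}\ll p\ll n^{2/3}$, the bias of the MLE is of larger order than $n^{-1/2}$, while that of $\hat\beta^*$ is of smaller order. The rest of the section proves the theorem. The concentration inequalities used can be found in Vershynin (2018)[15].

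**Verification of (B1), (B2), (B4) and (C1).** Condition (A0) is clear. The matrix $\mathcal I=-H$ has eigenvalues in $[c,1/4]$. The derivatives of $\mu$ are bounded, and $v^\top x$ is standard normal for unit $v$. This bounds $G$ and the Lipschitz constant of $H$, and gives (C1). It also bounds the norm and Lipschitz constant of (3.1) by $C\rho^2$. By symmetry $\tau=1/2$. The bounds for means and covariance matrices of sub-Gaussian vectors give

$$|q|_3\le C\rho,\qquad q=\|\Psi_n(\beta_0)\|+\|\dot\Psi_n(\beta_0)+\mathcal I(\beta_0)\|.$$

**Verification of (B3).** For $\beta\in\mathbb B$ and unit $v$, consider the sets $\{x:|x^\top\beta|\le3(r+1),\ |x^\top v|\ge1/2\}$. They have probability at least $1/2$ and form a class of VC dimension $O(p)$. With probability $1-e^{-cn}$, each contains at least $n/4$ of the $x_i$, and then $-\dot\Psi_n\succeq cI$ on $\mathbb B$.

By Hölder's inequality, the Lipschitz constant of $\dot\Psi_n$ on $\mathbb R^p$ is at most $Z^3/n$, where $Z=\sup_{\|v\|=1}(\sum_i|x_i^\top v|^3)^{1/3}$. Chevet's inequality gives $\mathbb EZ\le C(\sqrt p+n^{1/3})\le Cn^{1/3}$. Gaussian concentration then gives $Z^3/n\le C$ with probability $1-e^{-n^{2/3}/2}$.

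Finally, $\|\Psi_n(\beta_0)\|$ is below any fixed positive constant with probability $1-e^{-cn}$. Strong concavity of the likelihood then supplies the root near $\beta_0$.

**The bias of the MLE.** This is a routine expansion; [10] gives a corresponding one in probability. Let $\ell=\mathcal I^{-1}\Psi_n(\beta_0)$. On the event just described, $\|\hat\beta-\beta_0\|+\|\ell\|\le Cq$, and $\dot\Psi_n=-\mathcal I+O(q)$ within distance $Cq$ of $\beta_0$. Expanding $\Psi_n(\hat\beta)=0$ about $\beta_0$ gives $\hat\beta-\beta_0-\ell=O(q^2)$. Expanding about $\beta_0+\ell$ then gives

$$\hat\beta-\beta_0=\ell+\mathcal I^{-1}\Psi_n(\beta_0+\ell)+O(q^3).$$

The three explicit terms have $L^2$ norm $O(\sqrt p)$, so the complementary event contributes $O(\rho^3)$ to their means.

Put $\eta=x_1^\top\beta_0$, $D=x_1^\top\ell$ and $\lambda=x_1^\top\mathcal I^{-1}x_1/n$. Then

$$\mathbb E\Psi_n(\beta_0+\ell)=\mathbb E\big[x_1\{\mu(\eta)-\mu(\eta+D)\}\big].$$

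Given $x_1$, the variable $D$ has mean zero, variance $(1-1/n)\lambda+\mu'(\eta)\lambda^2$, and third absolute moment at most $C(\lambda^{3/2}+\lambda^3)$. Expand $\mu$ and test against unit vectors. The last display becomes $-\frac12\mathbb E\{x_1\mu''(\eta)\lambda\}+O(\rho^3)$, so the bias is $b_{\rm ML}+O(\rho^3)$.

Lastly, $\eta\mu''(\eta)\le0$ and $\mathcal I^{-1}\succeq4I$, and the part of $x_1$ orthogonal to $\beta_0$ is independent of $\eta$. Hence $\beta_0^\top\mathcal I\,b_{\rm ML}\ge2(p-1)n^{-1}\mathbb E|\eta\mu''(\eta)|$, which gives the lower bound. $\square$

## 4. Biases in Nonlinear Normal Mean Models

In this section, we give a model that covers the whole range $p=o(n)$. Let $z\sim\mathcal N(m(\beta),I_p)$, where $m$ is a smooth diffeomorphism of $\mathbb R^p$. Suppose that the diameter of $\mathbb B$ and the operator norms of the first three derivatives of $m$ and $m^{-1}$ are bounded uniformly in $p$. Let $\beta_0$ stay a fixed distance from the boundary.

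Take $\psi=z-m(\beta)$, whose root is the MLE $m^{-1}(\bar z)$. Let $h$ be the indicator that the first coordinate of $z-m(\beta_*)$ is positive, for a fixed $\beta_*\in\mathbb B$. The Jacobian $\dot\Psi_n=-\dot m$ is nonrandom, and $\Psi_n(\beta_0)\sim\mathcal N(0,I/n)$. Hence (B1)–(B4) hold for $p\le cn$, and (C1) holds for all $p$. Taylor expansion of $m^{-1}(\bar z)$ gives bias $b_{\rm ML}+O(\rho^3)$, where

$$b_{\rm ML}(\beta)=\frac1{2n}\sum_{j=1}^p(\partial_j^2m^{-1})(m(\beta)).$$

The norm and Lipschitz constant of this field are $O(\rho^2)$. Thus Corollary 2.1 applies for $2\le p\le cn$.

For example, let $m(\beta)=\beta-\omega e_1$ with $\omega=(1+\beta_2^2+\dots+\beta_p^2)^{1/2}$. Then $\|b_{\rm ML}\|\ge(p-1)/(2n\omega^3)$. By Remark 2.2, among equations with (A0), (B1), bounded $\kappa$ and $\delta\to0$, the first-order bias can be reduced to $o(p/n)$ if and only if $p=o(n)$.

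## 5. Assumptions

In this section, we collect the assumptions. The constant $K\ge1$ does not depend on $n$ or $p$.

**(A0)** The density $f$ is positive, $f$ and the $\psi_{ni}$ are smooth in $\beta$, and $H$ and $\mathcal I$ are invertible. The expectations of products of $\psi_{ni}$, $s$, their derivatives and $h$ that occur in the article are finite and smooth in $\beta$. They may be differentiated under the integral sign.

The next two conditions replace (A0) when $p=1$.

**(A1)** The density is positive and $C^3$ in $\beta$, with $\mathbb E_\beta|\partial_\beta^kf/f|^4\le K$ for $k\le3$. The information $\mathcal I\ge1/K$ is $C^1$ and may be differentiated under the integral sign. For almost every $\beta$, the score $s(z;\beta)$ is nonlattice under $\beta$.

**(A2)** The $\psi_{ni}$ are measurable and satisfy the mean-zero condition in (1.1). For all $t,\beta\in\mathbb B$,

$$\frac1n\sum_i\mathbb E_t\{\psi_{ni}(z;t)s(z;t)\}=1,\qquad\frac1n\sum_i\mathbb E_\beta\psi_{ni}^4(z;t)\le K.$$

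With probability $1-o(1/n)$, locally uniformly in the true value, $\Psi_n(t)>0$ for $t<\hat\beta$ and $\Psi_n(t)<0$ for $t>\hat\beta$, $t\in\mathbb B$.

The first equation in (A2) is a choice of scale, which for smooth equations says $H=-1$. In Theorem 2.1, $\hat\beta$ may be any $\mathbb B$-valued statistic satisfying (A2).

**(B1)** On $\mathbb B$, the norms $\|H\|$, $\|H^{-1}\|$ and the Lipschitz constant of $H$ are at most $K$.

**(B2)** The diameter of $\mathbb B$, the norm of $G$ as a bilinear map, $1/\tau$, and the Lipschitz constant of $\tau$ are at most $K$.

**(B3)** The point $\beta_0$ is at distance at least $2/K$ from the complement of $\mathbb B$. Let $\mathcal E$ be the event that $\Psi_n$ has a root within $1/K$ of $\beta_0$ and that, for all $\beta,\beta'\in\mathbb B$,

$$\|\Psi_n(\beta)-\Psi_n(\beta')\|\ge\|\beta-\beta'\|/K,\qquad\|\dot\Psi_n(\beta)-\dot\Psi_n(\beta')\|\le K\|\beta-\beta'\|.$$

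Then $\mathbb P_{\beta_0}(\mathcal E^c)\le Kn^{-3}$.

**(B4)** Under $\beta_0$, $|\Psi_n(\beta_0)|_2+|\dot\Psi_n(\beta_0)-H(\beta_0)|_2\le K\rho$.

**(C1)** Let $\chi_0=\mathcal I^{-1}s$. For all $\beta\in\mathbb B$ and unit vectors $u,v$, the quantities $\|\mathcal I^{-1}\|$, $|u^\top s|_4$, $|u^\top\dot\chi_0v|_2$ and $|u^\top s_2v|_2$ are at most $K$.

**(C2)** For all $\beta\in\mathbb B$ and unit vectors $v$, $n^{-1}\sum_i|v^\top\psi_{ni}|_4^2\le K$.

**(D)** On a neighborhood of the closure of $\mathbb B$, $f$ is positive and smooth in $\beta$, and $\mathcal I$ is invertible. There is a function $u(z;\beta)\in\mathbb R^{3p}$, smooth in $\beta$, with $\mathbb Eu=0$, $\mathbb Eus^\top=0$ and $\mathbb Euu^\top=I$. Expectations of products of $u$, $s$ and their derivatives are smooth and may be differentiated under the integral sign.

In Section 3, (D) follows by applying the Gram–Schmidt process to the score followed by $(e_1^\top x)^{k+1}\{y-\mu(x^\top\beta)\}$, $1\le k\le3p$. The equations of Theorem 2.3 are then weighted sums of residuals.

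## 6. Proofs

In this section, we give two lemmas and prove the theorems of Section 2.

### 6.1. Notation and two lemmas

For quantities $Y_i$ attached to the $i$-th summand, write $\langle Y\rangle=n^{-1}\sum_i\mathbb EY_i$. Write $\partial_v$ for the derivative in direction $v$, and $\Phi$ for the standard normal distribution function.

**Lemma 6.1.** *Assume (A0), and put $\chi_i=-H^{-1}\psi_{ni}$ and $\Omega=n\Sigma=\langle\chi\chi^\top\rangle$. Then $\langle\chi s^\top\rangle=I$ and*

$$nb=\langle\dot\chi\chi\rangle+\tfrac12\langle\chi\,\mathrm{Tr}(s_2\Omega)\rangle. \tag{6.1}$$

*Proof.* Let $X=-H^{-1}\Psi_n$, so that $\mathbb EX=0$ and $\mathbb E\dot X=-I$. With $t=\sum_j(\partial_jH)\Sigma e_j$, the product rule gives

$$\mathbb E(\dot\Psi_nH^{-1}\Psi_n)=t+H\,\mathbb E\dot XX,\qquad\tfrac12\mathrm{Tr}(G\Sigma)=t-\tfrac12H\sum_{j,k}\Sigma_{jk}\,\mathbb E\partial_j\partial_kX.$$

By independence, $\mathbb E\dot XX=\langle\dot\chi\chi\rangle/n$. Put $\bar\chi(z)=n^{-1}\sum_i\chi_i(z)$. From $\int\bar\chi f=0$ and $\int(\partial_j\bar\chi)f=-e_j$ we get $\int\bar\chi\,\partial_kf=e_k$. Differentiating the last two identities yields

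$$\mathbb E\partial_j\partial_kX=-\int\partial_j\bar\chi\,\partial_kf=\int\bar\chi\,\partial_j\partial_kf.$$

Substitution in (1.2) proves (6.1). $\square$

**Lemma 6.2.** *Let $X_{n1},\dots,X_{nn}$ be independent and centered. Suppose that $n^{-1}\sum_i\mathbb EX_{ni}^4$ is bounded and $V_n=n^{-1}\sum_i\mathbb EX_{ni}^2$ is bounded away from zero. Let $F_n$ be the distribution function of $\sum_iX_{ni}/\sqrt{nV_n}$.*

*(a) $|F_n(x)-\Phi(x)|\le Cn^{-1/2}(1+|x|)^{-3}$.*

*(b) Suppose that the characteristic functions satisfy $n^{-1}\sum_i|\varphi_{ni}-\varphi|\to0$ locally uniformly, where $\varphi$ belongs to a nonlattice law with skewness $\lambda$. Then $\sqrt n\{F_n(x)-\Phi(x)\}\to\lambda(1-x^2)\Phi'(x)/6$ uniformly in $x$.*

*Proof.* Part (a) is the nonuniform Berry–Esseen inequality of Bikelis (1966)[1].

Part (b) follows Esseen's argument; see Feller (1971)[6], XVI.3–4. The average second and third moments converge, by uniform integrability. Let $\hat F_n(y)$ be the characteristic function of $F_n$, and fix a small $\eta$ and a large $A$.

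For $|y|\le n^{1/8}$ we may expand logarithms, since $\max_i\mathbb EX_{ni}^2=O(\sqrt n)$. This gives, with $\lambda_n\to\lambda$,

$$\hat F_n(y)=e^{-y^2/2}\Big\{1+\frac{\lambda_n(iy)^3}{6\sqrt n}+O\Big(\frac{y^4+y^6}n\Big)\Big\}.$$

For $|y|\le\eta\sqrt n$, the bound $|\varphi_{ni}(t)|^2\le1-t^2\mathbb EX_{ni}^2+\frac43|t|^3\mathbb E|X_{ni}|^3$ gives $|\hat F_n(y)|\le e^{-y^2/4}$. For $\eta\sqrt n\le|y|\le A\sqrt n$, use $\prod_i|\varphi_{ni}|\le(n^{-1}\sum_i|\varphi_{ni}|)^n$. This is exponentially small because $\varphi$ is nonlattice. The smoothing inequality bounds the error of the expansion by $C/(A\sqrt n)+o(n^{-1/2})$, and $A$ is arbitrary. $\square$

### 6.2. Proof of Theorem 2.1

The idea is to express the bias through the sign of $\Psi_n(t)$, and then to integrate over the true value with $t$ fixed. No derivative in $t$ is ever taken.

Let $u=\beta-t$. Let $m$ and $V/n$ be the mean and variance of $\Psi_n(t)$ under $\beta$. Expand $f(z;\beta)$ about $t$ with integral remainder, and use (A1), (A2) and the Cauchy–Schwarz inequality. Uniformly in $n,t,\beta$,

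$$m=u+\tfrac12c_nu^2+O(|u|^3),\qquad V=v_n+d_nu+O(u^2). \tag{6.2}$$

Here $v_n=\langle\psi^2\rangle$, $c_n=\langle\psi s_2\rangle$ and $d_n=\langle\psi^2s\rangle$ are evaluated at $t$. They are bounded, and $v_n\ge v:=1/\mathcal I$.

Efficiency says that $\langle(\psi-vs)^2\rangle=v_n-v\to0$ for almost every $t$. By Hölder's inequality, at such $t$,

$$c_n\to c_\infty=v\,\mathbb E(ss_2),\qquad d_n\to d_\infty=v^2\,\mathbb Es^3.$$

Put $D_n(\beta,t)=\mathbb P_\beta(\Psi_n(t)>0)-\mathbf 1[t<\beta]$. The single sign change implies, uniformly on the support of $w$,

$$\mathrm{Bias}_\beta(\hat\beta)=\int_{\mathbb B}D_n(\beta,t)\,dt+o(1/n).$$

Fix $r>0$ smaller than the distance from this support to the boundary of $\mathbb B$. Take it so small that $m/u\in[1/2,2]$ and $V\ge v/2$ for $|u|\le r$. At $|u|=r$, Lemma 6.2(a) gives $D_n=O(n^{-2})$. The single sign change then gives $D_n=o(1/n)$ uniformly for $|u|\ge r$. With $y=\sqrt n\,u$, and $w$ extended by zero, we obtain

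$$n\int w\,\mathrm{Bias}=\int_{\mathbb B}\int_{|y|\le r\sqrt n}\sqrt n\;w\Big(t+\frac y{\sqrt n}\Big)D_n\Big(t+\frac y{\sqrt n},t\Big)\,dy\,dt+o(1). \tag{6.3}$$

Split $D_n=D_n'+D_n''$, where $D_n'=\Phi(y/\sqrt{v_n})-\mathbf 1[y>0]$. Since $D_n'$ is odd in $y$, we may subtract $w(t)$ from the weight in its contribution. Also $\int yD_n'\,dy=-v_n/2$. By dominated convergence, this contribution tends to $-\frac12\int w'v=\frac12\int wv'$.

For the second part, put $x=\sqrt n\,m/\sqrt V$, so that

$$D_n''=\{\mathbb P_\beta(\Psi_n(t)>0)-\Phi(x)\}+\{\Phi(x)-\Phi(y/\sqrt{v_n})\}.$$

By (6.2), $x$ and $y/\sqrt{v_n}$ have the sign and the order of $y$, and they differ by $O(y^2/\sqrt n)$. Lemma 6.2(a) therefore gives $\sqrt n|D_n''|\le C(1+|y|)^{-3}$.

Fix $y$, and a point $t$ at which efficiency and the nonlattice condition hold. The laws of one observation under $t$ and $t+y/\sqrt n$ are $O(n^{-1/2})$ apart in total variation. Moreover $\langle|\psi-vs|\rangle\to0$ and $n^{-1}\sum_i|\mathbb E_\beta\psi_{ni}(z;t)|\to0$. Hence Lemma 6.2(b) applies to the centered summands, with the law of $vs$ as limit. Together with (6.2), and with $x_0=y/\sqrt v$, it gives

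$$\sqrt nD_n''\to\Big\{-\frac\lambda6(1-x_0^2)+\frac{y^2}{2\sqrt v}\Big(c_\infty-\frac{d_\infty}v\Big)\Big\}\Phi'(x_0).$$

The integral of this limit over $y$ is $(c_\infty v-d_\infty)/2$. By dominated convergence, (6.3) tends to $\frac12\int w\,(v'+c_\infty v-d_\infty)$. Since $\mathcal I'=2\mathbb E(ss_2)-\mathbb Es^3$, we have

$$v'+c_\infty v-d_\infty=-v^2\,\mathbb E(ss_2)=2nb_{\rm ML}.$$

This proves (2.1). $\square$

### 6.3. Proof of Theorem 2.2

By (B2), the norm and Lipschitz constant of $a$ are at most $C$. Also $\xi_j^2+\zeta_j^2\le2$, $\partial_j\xi_j=-\sqrt n\zeta_j$ and $\partial_j\zeta_j=\sqrt n\xi_j$. Thus, surely on $\mathbb B$,

$$\dot U=\epsilon\{-\mathrm{Diag}(\zeta)+p^{-1/2}a\xi^\top\}+\frac{\epsilon}{\sqrt n}T\dot a,\qquad\|U\|\le C\epsilon\rho,\qquad\|\dot U\|\le C\epsilon. \tag{6.4}$$

We use $\gamma=\epsilon^2\rho$ throughout.

**Part (i).** Write $U=V(\beta)W$, where $V$ is a nonrandom matrix with columns $V_k$ and $\|V\|\le C\epsilon/\sqrt n$. Then $\Psi_n^*$ arises by adding $\mp nHV_k\{h(z_i)-\mathbb E_\beta h\}$ to the summands $i=2k-1,2k$. Each added term has mean zero. Since $\mathbb EW=0$, the quantities $H$ and $G$ are unchanged.

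By exchangeability, $W$ is uncorrelated with $\Psi_n$ and $\dot\Psi_n$. The $2p$ variables $\xi_j,\zeta_j$ are uncorrelated, with variance $\tau$. Hence

$$\Sigma^*-\Sigma=\mathrm{Var}(U)=\epsilon^2\tau n^{-1}(I+aa^\top),$$

$$b^*-b=\mathbb E\dot UU+H^{-1}\Big\{\sum_j(\partial_jH)\mathrm{Var}(U)e_j-\tfrac12\mathrm{Tr}\big(G\,\mathrm{Var}(U)\big)\Big\}.$$

The term in braces is $O(p\epsilon^2/n)=O(\gamma\rho)$. By (6.4),

$$\mathbb E\dot UU=\frac{\epsilon^2\tau(p-1)}{\sqrt{np}}\,a+\frac{\epsilon^2\tau}n\,\dot aa=g+O(\gamma\rho).$$

This proves (i).

**Part (ii), Step 1: the root.** Work on $\mathcal E$. The Lipschitz constant of $HU$ is at most $C\epsilon<1/K$, so $\Psi_n^*$ is injective. Let $D=\dot\Psi_n(\hat\beta)$, so that $\|D^{-1}\|\le K$. The value of the map $d\mapsto d-D^{-1}\Psi_n^*(\hat\beta+d)$ has norm at most $K^2\|d\|^2+C_1\epsilon\rho$. For small $\epsilon$, it is defined on the ball of radius $2C_1\epsilon\rho$ and maps this ball into itself. Brouwer's theorem gives the root $\hat\beta^*$, and

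$$\hat\beta^*-\hat\beta=QU(\hat\beta^*)+O(\gamma\rho),\qquad Q=D^{-1}H(\hat\beta). \tag{6.5}$$

Put $q=\rho+\|Q-I\|+\|\hat\beta-\beta_0\|$. We have $\|\hat\beta-\beta_0\|\le K\|\Psi_n(\beta_0)\|$ and $\|Q-I\|\le K\|H(\hat\beta)-D\|$. So (B1), (B3) and (B4) give $|q\mathbf 1_{\mathcal E}|_2\le C\rho$.

**Step 2: freezing the coefficients.** A subscript $0$ denotes the value of $a$, $g$ or $\tau$ at $\beta_0$. Let $U_0$ be $U$ with $a$ replaced by $a_0$, so that $U_0$ is defined on all of $\mathbb R^p$. Let

$$N=QU-U_0=(Q-I)U+\epsilon n^{-1/2}(a-a_0)T.$$

Within distance $C\epsilon\rho$ of $\hat\beta$, we have $\|N\|\le Cq\epsilon\rho$ and $\|\dot N\|\le Cq\epsilon$. Put $\tilde\beta=\hat\beta+g_0$ and $L=N(\tilde\beta)$. Then

$$N(\hat\beta^*)=L+O(q\gamma),\qquad U_0(\hat\beta^*)=U_0(\hat\beta^*-L)+O(q\gamma).$$

By (6.5), the vector $\theta=\sqrt n(\hat\beta^*-\tilde\beta-L)$ satisfies

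$$\theta=\Gamma(\theta)+O(\sqrt n\,q\gamma),\qquad\Gamma(\theta):=\sqrt n\{U_0(\tilde\beta+\theta/\sqrt n)-g_0\}. \tag{6.6}$$

The point $\tilde\beta$ and the map $\Gamma$ are also defined off $\mathcal E$. From now on $\xi,\zeta,T$ are evaluated at $\tilde\beta$. Products, powers, sines and cosines of vectors are taken coordinatewise. The addition formulas give

$$\Gamma(\theta)=\epsilon(P\cos\theta+S\sin\theta)-\epsilon^2\nu a_0,\qquad\nu=\tau_0(p-1)/\sqrt p,$$

where

$$P=\mathrm{Diag}(\xi)+p^{-1/2}a_0\zeta^\top,\qquad S=-\mathrm{Diag}(\zeta)+p^{-1/2}a_0\xi^\top.$$

Both matrices have norm at most $C$. Thus $\Gamma$ has Lipschitz constant at most $1/2$ for small $\epsilon$.

**Step 3: conditional symmetry.** Let $\mathcal S$ be the $\sigma$-field of events invariant under permutations within each quadruple $(z_{4j-3},\dots,z_{4j})$, $j\le p$. Conditioning on $\mathcal S$ amounts to averaging over these permutations. The objects $\hat\beta$, $\tilde\beta$, $\mathcal E$ and $Q$ are $\mathcal S$-measurable.

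Reordering a quadruple as $(3,4,2,1)$ sends $(W_{2j-1},W_{2j})$ to $(W_{2j},-W_{2j-1})$. It therefore sends $(\xi_j,\zeta_j)$ to $(-\zeta_j,\xi_j)$. So, given $\mathcal S$, the pairs $(\xi_j,\zeta_j)$ are independent, and each has a law invariant under this quarter turn. Consequently $\xi_j\zeta_j$ and all monomials of odd degree have conditional mean zero, and

$$\mathbb E(\xi_j^2\mid\mathcal S)=\mathbb E(\zeta_j^2\mid\mathcal S)=\tfrac12\mathbb E(W_{2j-1}^2+W_{2j}^2\mid\mathcal S)=:\tau_j.$$

Each $\tau_j$ depends only on the $j$-th quadruple. Hence $\tau_1,\dots,\tau_p$ are i.i.d. with mean $\tau_0$.

**Step 4: an approximate solution of mean zero.** Define

$$\theta^{(1)}=P\mathbf 1=\xi+Ta_0,\qquad\theta^{(2)}=S\theta^{(1)}-\nu a_0,\qquad\theta^{(3)}=S\theta^{(2)}-\tfrac12P(\theta^{(1)})^2.$$

The vectors $\theta^{(1)}$ and $\theta^{(3)}$ are odd functions of $(\xi,\zeta)$, so they have mean zero. Moreover,

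$$S\theta^{(1)}=-\zeta\xi-T\zeta a_0+p^{-1/2}\big(\|\xi\|^2+T\xi^\top a_0\big)a_0.$$

By Step 3, its mean is $-p^{-1/2}\tau_0a_0+p^{1/2}\tau_0a_0=\nu a_0$. Thus $\mathbb E\theta^{(2)}=0$ as well.

Write $O_*(1)$ for a random vector whose norm has every moment bounded in terms of $K$ and the order of the moment. Apply Hoeffding's inequality conditionally on $\mathcal S$, and also to the $\tau_j$. It shows that

$$T,\qquad p^{-1/2}\sum_j\xi_j^2\zeta_j,\qquad p^{-1/2}(\|\xi\|^2-p\tau_0)$$

are all $O_*(1)$. Therefore

$$\theta^{(1)}=\xi+O_*(1),\qquad\theta^{(2)}=-\zeta\xi+O_*(1),\qquad\theta^{(3)}=\zeta^2\xi-\tfrac12\xi^3+O_*(1).$$

Given $\mathcal S$, each leading vector has independent, bounded, centered coordinates. So $v^\top\theta^{(k)}=O_*(1)$ uniformly over fixed unit vectors $v$. In particular this holds for each coordinate.

Let $\bar\theta=\epsilon\theta^{(1)}+\epsilon^2\theta^{(2)}+\epsilon^3\theta^{(3)}$. By the definitions,

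$$\Gamma(\bar\theta)-\bar\theta=\epsilon P\big\{\cos\bar\theta-\mathbf 1+\tfrac12\epsilon^2(\theta^{(1)})^2\big\}+\epsilon S\big\{\sin\bar\theta-\epsilon\theta^{(1)}-\epsilon^2\theta^{(2)}\big\}.$$

By Taylor's theorem, every coordinate of the two vectors in braces has $L^2$ norm at most $C\epsilon^3$. Hence $|\Gamma(\bar\theta)-\bar\theta|_2\le C\epsilon^4\sqrt p$. Since $\Gamma$ is a contraction, (6.6) yields

$$|(\theta-\bar\theta)\mathbf 1_{\mathcal E}|_2\le C(\epsilon^4\sqrt p+\sqrt n\,\gamma\rho). \tag{6.7}$$

**Step 5: conclusion.** Put $M=L\mathbf 1_{\mathcal E}+\bar\theta/\sqrt n$. Here $L\mathbf 1_{\mathcal E}=\Lambda W$ for an $\mathcal S$-measurable matrix $\Lambda$ with $\|\Lambda\|\le C\epsilon/\sqrt n$. Also $\mathbb E(W\mid\mathcal S)=0$ and $\mathbb E(WW^\top\mid\mathcal S)\preceq I$. With Step 4, this gives $\mathbb EM=0$ and $\mathrm{Var}(M)\preceq C\epsilon^2n^{-1}I$.

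On $\mathcal E$ the remainder is $R=(\theta-\bar\theta)/\sqrt n$. By (6.7), $|R\mathbf 1_{\mathcal E}|_2\le C(\gamma^2/\rho+\gamma\rho)$.

Off $\mathcal E$ we have $\|R\|\le C+\|\bar\theta\|/\sqrt n$. Since $|\bar\theta|_6\le C\sqrt p$, Hölder's inequality and (B3) give $|R\mathbf 1_{\mathcal E^c}|_2\le C(n^{-3/2}+\rho/n)\le C\rho^3$. The inequality $2\gamma\rho\le\gamma^2/\rho+\rho^3$ completes the proof. $\square$

### 6.4. Proof of Theorem 2.3

We seek $\psi=\mathcal I^{-1}s+V(\beta)u$, where $V$ has columns $V_1,\dots,V_{3p}$. By (D), $H=-\mathbb E\psi s^\top=-I$ and $n\Sigma=\mathcal I^{-1}+VV^\top$. Formula (6.1) becomes

$$nb=nb_{\rm ML}+\sum_k\dot V_kV_k+\Pi(\beta,V). \tag{6.8}$$

Here $\Pi$ is a polynomial in the entries of $V$, with smooth coefficients and no constant term. No other derivatives of $V$ appear, because $\mathbb Eus^\top=0$.

For each $j\le p$ choose an index $j'\ne j$. This is where $p\ge2$ is used. Let $\vartheta_j=\omega\beta_{j'}$, with a frequency $\omega$ to be chosen. For a smooth field $\alpha$ with $\|\alpha\|\le1/2$, put

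$$\begin{aligned}V_{3j-2}&=\epsilon(\cos\vartheta_j\,e_{j'}+\alpha_j\sin\vartheta_j\,e_j),\\ V_{3j-1}&=\epsilon(\sin\vartheta_j\,e_{j'}-\alpha_j\cos\vartheta_j\,e_j),\\ V_{3j}&=\epsilon(1-\alpha_j^2)^{1/2}e_j.\end{aligned}$$

We take $j\mapsto j'$ to be the cyclic shift, so that $VV^\top=2\epsilon^2I$.

Consider the contribution of these three columns to $\sum_k\dot V_kV_k$. Differentiating the phase gives

$$\omega\epsilon(\sin\vartheta_j\,V_{3j-2}-\cos\vartheta_j\,V_{3j-1})=\omega\epsilon^2\alpha_je_j.$$

Differentiating $\alpha_j$ gives $\epsilon^2\alpha_j(\partial_j\alpha_j)e_j$ from the first two columns and its negative from the third. Thus the derivatives of $\alpha$ cancel, and $\sum_k\dot V_kV_k=\omega\epsilon^2\alpha$.

Let $A=4+4\sup_{\mathbb B}\|g-nb_{\rm ML}\|$, which is free of $n$, and take $\omega=A/\epsilon^2$. By (6.8), the requirement $nb=g$ is the pointwise equation

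$$\alpha=A^{-1}\{g-nb_{\rm ML}-\Pi(\beta,V(\beta,\alpha))\}.$$

Both $V$ and $\partial V/\partial\alpha$ are $O(\epsilon)$, uniformly in $\omega$. For small $\epsilon$, the right side is therefore a contraction of $\{\|\alpha\|\le1/2\}$ into its interior. Its fixed point is smooth in $\beta$ by the implicit function theorem. $\square$

### 6.5. Proof of Theorem 2.4

Write $\chi_i=\chi_0+\phi_i$. By Lemma 6.1, $\langle\phi\chi_0^\top\rangle=0$. Hence

$$\Delta:=n\Sigma-\mathcal I^{-1}=\langle\phi\phi^\top\rangle=\langle\chi\phi^\top\rangle,\qquad\|\Delta\|\le\delta.$$

Differentiating $\langle\phi\chi_0^\top\rangle=0$ gives $\langle\dot\phi\chi_0\rangle=-\langle\phi(\mathrm{Tr}\,\dot\chi_0+s^\top\chi_0)\rangle$. Subtracting (6.1) for the score from (6.1) for $\Psi_n$, we find

$$n(b-b_{\rm ML})=\langle\dot\chi\phi\rangle+\big\langle\phi\{\tfrac12\mathrm{Tr}(s_2\Omega)-\mathrm{Tr}\,\dot\chi_0-s^\top\chi_0\}\big\rangle+\tfrac12\langle\chi_0\mathrm{Tr}(s_2\Delta)\rangle.$$

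By (C1), the scalar in braces has $L^2$ norm at most $Cp$, and $|\mathrm{Tr}(s_2\Delta)|_2\le Kp\delta$. Testing against unit vectors shows that the last two terms are $O(p\sqrt\delta)$. Next, $\psi_{ni}=-H\chi_i$ gives

$$\langle\dot\psi\phi\rangle=-H\langle\dot\chi\phi\rangle-\sum_j(\partial_jH)\Delta e_j,$$

and the sum is $O(p\delta)$. Therefore

$$nH(b-b_{\rm ML})=-\langle\dot\psi\phi\rangle+O(p\sqrt\delta). \tag{6.9}$$

**Part (i).** Let $\bar\phi=n^{-1}\sum_i\phi_i(z_i)$. By independence, $n^{-1}\langle\dot\psi\phi\rangle=\mathbb E\{(\dot\Psi_n-H)\bar\phi\}$. Also $|\bar\phi|_2^2=\mathrm{Tr}(\Delta)/n\le\delta\rho^2$. The Cauchy–Schwarz inequality and (6.9) give (2.4).

**Part (ii).** Now $\dot\psi_{ni}$ and $H$ are symmetric. For a unit vector $v$,

$$-v^\top\langle\dot\psi\phi\rangle=-\langle\phi^\top\partial_v\psi\rangle=\langle\phi^\top H\partial_v\phi\rangle+\langle\phi^\top H\partial_v\chi_0\rangle+\mathrm{Tr}\{(\partial_vH)\Delta\}.$$

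The last two terms are $O(p\sqrt\delta)$, because $\langle\|\phi\|^2\rangle\le p\delta$ and $|\partial_v\chi_0|_2\le K\sqrt p$. Let $F=\mathrm{Tr}(H\Delta)=\langle\phi^\top H\phi\rangle$. Then

$$\partial_vF=2\langle\phi^\top H\partial_v\phi\rangle+\mathrm{Tr}\{(\partial_vH)\Delta\}+\langle\phi^\top H\phi\;s^\top v\rangle.$$

By Hölder's inequality, (B1), (C1) and (C2), the last term is at most

$$C\sum_{j=1}^p\frac1n\sum_i|e_j^\top\phi_i|_2\,|e_j^\top\phi_i|_4\le Cp\sqrt\delta$$

in absolute value. Substitution in (6.9) gives

$$nH(b-b_{\rm ML})=\tfrac12\nabla F+O(p\sqrt\delta),\qquad|F|\le Kp\delta. \tag{6.10}$$

Take a closed ball of radius $\sqrt\delta$ in $\mathbb B$, with center $\beta_*$. The function $F(\beta)+3Kp\|\beta-\beta_*\|^2$ is larger everywhere on the boundary than at the center. It therefore has an interior minimum, at which $\|\nabla F\|\le6Kp\sqrt\delta$. At this point, (6.10) gives $\|b-b_{\rm ML}\|\le C\sqrt\delta\,p/n$. $\square$
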